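\documentclass[11pt,reqno,letterpaper]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\T}{\mathsf T}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert_2}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[The JL lemma with one late point]
{The Sharp Dimension Bound in the Johnson--Lindenstrauss Lemma with One Late Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

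\begin{document}

\begin{abstract}
Jain recently proved that $n$ points in $\R^d$ embed with distortion $1+\eps$ into Euclidean space of dimension $O(\min\{d,n,\eps^{-2}\log(2+\eps^2n)\})$. We show that this gain over the Johnson--Lindenstrauss lemma disappears if a single point is withheld. Suppose that $n-1$ points are embedded by an arbitrary randomized, possibly nonlinear, rule. A last point, chosen without seeing the embedding, must then be added with probability at least $2/3$, without moving the others. For all $n,d\geq2$ and $0<\eps<1/2$, the optimal dimension for this problem is
\[
\Theta\left(\min\{d,n,\eps^{-2}\log n\}\right).
\]
The same formula follows for randomized online embeddings against an oblivious adversary. When the known points are $0,e_1,\dots,e_d$, we also find the optimal distortion in every target dimension $r$ with $C\log d\leq r<d$. It is $1+\Theta\bigl(\sqrt{k\log(2k)/(rd)}\bigr)$, where $k=d-r$.
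\end{abstract}

\maketitle

\section{Introduction}

How many dimensions are needed to represent $n$ points of $\R^d$ with distortion at most $1+\eps$? Here a map $f:X\to\R^r$ has distortion at most $1+\eps$ if, for some $\lambda>0$,
\[
 \lambda\norm{x-x'}\leq\norm{f(x)-f(x')}\leq(1+\eps)\lambda\norm{x-x'}
 \qquad(x,x'\in X).
\]
The Johnson--Lindenstrauss lemma \cite{JL}, together with the two trivial isometric embeddings, gives
\begin{equation}\label{eq:classical}
 r=O\left(\min\{d,n,\eps^{-2}\log n\}\right).
\end{equation}
Following work of Alon \cite{Alon}, Larsen and Nelson \cite{LN} and Alon and Klartag \cite{AK} proved that, for all $n,d\geq2$ and $0<\eps<1/2$, some $n$-point subset of $\R^d$ requires
\begin{equation}\label{eq:offline}
 r=\Omega\left(\min\{d,n,D(n,\eps)\}\right),
 \qquad D(n,\eps)=\eps^{-2}\log(2+\eps^2n).
\end{equation}
Jain \cite{Jain} closed the gap by showing that \eqref{eq:offline} is attained, even by a linear map.

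The two upper bounds use their input differently. The embeddings behind \eqref{eq:classical} can be computed one point at a time, with no knowledge of the points still to come. Jain's map is produced by a matrix-valued random walk which monitors all pairwise differences at once. One may ask whether his theorem can be strengthened to an online statement, or at least to one that tolerates a few points not known in advance. We show that it cannot tolerate one.

Say that $f:X\to\R^r$ \emph{$\eps$-accepts} a point $y\in\R^d$ if $f$ extends to a map $X\cup\{y\}\to\R^r$ of distortion at most $1+\eps$. A random map $f:X\to\R^r$ is \emph{$\eps$-extendable} if
\[
 \Prob\{f\text{ $\eps$-accepts }y\}\geq\tfrac23
 \qquad\text{for every fixed }y\in\R^d.
\]
The law of $f$ may depend on $X$ in any way. The late point $y$ does not depend on the outcome of $f$, and its image may be chosen with full knowledge of $X$, $f$ and $y$. Let $r_*(n,d,\eps)$ be the least $r\geq1$ such that every set of at most $n-1$ points in $\R^d$ has an $\eps$-extendable random map into $\R^r$.

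Our main result determines this quantity.

\begin{theorem}\label{thm:main}
For all $n,d\geq2$ and $0<\eps<1/2$,
\[
 r_*(n,d,\eps)=\Theta\left(\min\{d,n,\eps^{-2}\log n\}\right).
\]
The same formula gives the least dimension in which a randomized online algorithm can embed every fixed sequence of $n$ points of $\R^d$ with distortion at most $1+\eps$, with probability at least $2/3$.
\end{theorem}

An online algorithm knows $n,d,\eps$ and must fix the image of each point before it sees the next. See \cite{IMSZ,NR} for online embeddings of general metrics.

\medskip

\paragraph{\bf Remark.}
(i) To our knowledge, the best previous lower bound for either problem was \eqref{eq:offline}. If $d\geq n$ and $\eps^2n\asymp\log n$, then Jain's theorem embeds any $n$ points in dimension $O(n\log\log n/\log n)$. If one of them arrives late, $\Omega(n)$ dimensions are needed.

\smallskip

(ii) For random \emph{linear} maps that are \emph{independent of the data}, the optimality of the Johnson--Lindenstrauss bound is known \cite{JW,KMN}. In Theorem~\ref{thm:main} the map is nonlinear and sees all but one of the points. The lower bound \eqref{eq:offline} does allow such maps, and is proved by counting patterns of rounded inner products. However, the inner products of a late unit vector with $n$ known unit vectors can be described, up to error $\eps\geq2/\sqrt n$, by $O(D(n,\eps))$ bits \cite[Theorem~6.1]{AK}. Counting these patterns therefore does not reach $\eps^{-2}\log n$.

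\smallskip

(iii) A terminal embedding \cite{EFN,MMMR,NN} gives a single map which accepts every $y$. Narayanan and Nelson \cite{NN} constructed one in dimension \eqref{eq:classical}. Our lower bounds apply a fortiori to terminal embeddings. The converse implication fails, because an adversary who sees $f$ may select a very atypical $y$. The remark after Theorem~\ref{thm:simplex} gives an example in which the errors in the two problems differ by a factor of order $\sqrt d$.

\subsection{A random late point}

The new ingredient is a deterministic statement about the simplex
\[
 \Delta_d=\{0,e_1,\dots,e_d\}\subseteq\R^d.
\]
However the simplex is embedded, almost every sparse sign vector is an obstruction.

\begin{theorem}\label{thm:random}
There is a universal constant $k_0$ such that the following holds for $d>k\geq k_0$. Let $s=\lceil\sqrt k\rceil$, let $\xi_1,\dots,\xi_s$ be independent and uniform on $\{\pm e_1,\dots,\pm e_d\}$, and put
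\[
 y=\frac{\xi_1+\dots+\xi_s}{\sqrt s},
 \qquad
 \eps=\frac{\sqrt{k\log k}}{1400\,d}.
\]
Then every map $f:\Delta_d\to\R^{d-k}$ satisfies
\[
 \Prob\{f\text{ $\eps$-accepts }y\}\leq k^{-1/5}.
\]
This remains true if the image of $y$ may lie in any Euclidean space containing $\R^{d-k}$.
\end{theorem}

\paragraph{\bf Remark.}
Take $d=2k$. By \cite[Corollary~2.1]{Jain}, the simplex together with any $O(d)$ prescribed points embeds into $\R^{d/2}$ with distortion $1+O(1/\sqrt d)$. Theorem~\ref{thm:random} says that one further random point forces distortion $1+\Omega(\sqrt{\log d/d})$, although its distribution is known beforehand. This is the order achieved by a Gaussian matrix that ignores the data.

\subsection{The optimal distortion of the simplex}

Since Theorem~\ref{thm:random} allows $k$ to be much smaller than $d$, it also describes embeddings that remove only a few dimensions. In this range, a dimension bound that holds up to a constant factor gives no information. Let $\eps_*(d,r)$ be the infimum of those $\eps$ for which $\Delta_d$ has an $\eps$-extendable random map into $\R^r$.

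\begin{theorem}\label{thm:simplex}
There is a universal constant $C_0$ such that, if $d\geq2$, $C_0\log d\leq r<d$ and $k=d-r$, then
\[
 \eps_*(d,r)=\Theta\left(\sqrt{\frac{k\log(2k)}{rd}}\right).
\]
The upper bound is attained by a random linear map.
\end{theorem}

\paragraph{\bf Remark.}
For $k\leq d/8$, the proof also shows that the simplex alone embeds into $\R^{d-k}$ with optimal distortion $1+\Theta(\sqrt k/d)$. The late point thus costs a factor of order $\sqrt{\log(2k)}$, which depends only on the number of dimensions removed. In particular, $\eps_*(d,d-1)\asymp1/d$ for large $d$. In contrast, a map $\Delta_d\to\R^{d-1}$ that $\eps$-accepts \emph{every} point must have $\eps\geq1/(9\sqrt d)$, as we note after Lemma~\ref{lem:polar}.

\subsection{Proof overview}

Let $V$ be the matrix whose columns $v_j$ are the images of the $e_j$, and put $A=V^\T V-I$. The entries of $A$ are at most some $\delta\asymp\eps$ in absolute value. The natural image of the late point is $Vy$, and its inner products with the $v_j$ are wrong by the entries of $Ay$. Since $A$ has the eigenvalue $-1$ with multiplicity at least $k$, one expects many of these errors to be as large as $\sqrt{k\log k}/d$.

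This does not yet prove anything, since the late point may be sent to $Vy+z$ for a correction $z$ of our opponent's choice. Sparsity limits the correction. The distances from $y$ to the origin and to the vertices in its support force $\norm z^2\lesssim\delta\sqrt s$. But $V$ may have large singular values, and a vector of this length may still change nearly all the inner products by much more than $\delta$.

We therefore look for a test vector $\phi$, depending on $y$, such that
\[
 \|\phi\|_1\lesssim1,\qquad \ip{\phi}{Ay}\gg\delta,\qquad \norm{V\phi}^2\ll\delta/\sqrt s .
\]
The first two properties say that $\phi$ detects the errors. The third says that no admissible correction can hide them. Each coordinate of $\phi$ is built from a Riesz product which tilts the $\xi_t$ towards a column of the projection $P$ onto a $k$-dimensional subspace of $\ker V$. The identity $VP=0$ then cancels the linear term in $V\phi$.

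The columns of $P$ must be truncated to keep the products nonnegative, and this spoils the cancellation. The main estimate is that the loss in $\norm{V\phi}^2$ is only about $\delta/s$. This beats the required $\delta/\sqrt s$ by a power of $k$. We can therefore afford tilts whose second moment is a small power of $k$, and such tilts move a linear statistic by order $\sqrt{\log k}$ standard deviations.

\subsection{Notation}

Logarithms are natural, $x(i)$ is the $i$th coordinate of a vector $x$, and $\|\cdot\|_F$ is the Frobenius norm. We write $M\preceq M'$ if $M'-M$ is positive semidefinite. The constants in $O,\Omega,\Theta,\lesssim,\gtrsim,\asymp$ are universal, and we do not optimize them. In Section~\ref{sec:test}, $a\lessapprox b$ means that $a\leq C(\log k)^Cb$ for a universal constant $C$.

\subsection*{Attribution and AI disclosure}
This paper was written by an AI system. The lower bound \eqref{eq:offline} is quoted from \cite{LN,AK}, and is used only in Theorem~\ref{thm:main}. The counting argument for $r<\sqrt d$ in Theorem~\ref{thm:simplex} is a one-point version of the argument of \cite{LN}. Controlling a mixture of Riesz products through its second moment is a standard technique in hypothesis testing \cite{IS}. Our upper bound combines signed hashing \cite{CCF} with a Hadamard matrix, in the spirit of \cite{AC}.

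\section{Dimension and distortion bounds from a random late point}

Here we derive Theorems~\ref{thm:main} and~\ref{thm:simplex} from Theorem~\ref{thm:random}.

If $f:\Delta_d\to\R^r$ accepts any point, then $f(e_1)\neq f(0)$. After a translation and a dilation, which do not depend on the late point, we may assume that $f(0)=0$ and $\norm{f(e_1)}=1$. We always use this normalization, and write $V$ for the matrix with columns $v_j=f(e_j)$ and $A=V^\T V-I$.

\begin{lemma}\label{lem:polar}
Let $0<\eps\leq1$ and suppose that $f$ $\eps$-accepts $y$. Then $\abs{A_{ij}}\leq9\eps$ for all $i,j$, and there is $w\in\R^r$ with
\[
 \|V^\T w-y\|_\infty\leq\tfrac92\eps(1+\norm y^2),
 \qquad
 \norm w^2\leq(1+3\eps)\norm y^2 .
\]
The same holds if the image of $y$ lies in a larger Euclidean space.
\end{lemma}

\begin{proof}
Denote the extension also by $f$. It preserves the distance from $0$ to $e_1$, so every squared distance has relative error at most $3\eps$. By polarization, for $x,x'\in\Delta_d\cup\{y\}$,
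\[
 \abs{\ip{f(x)}{f(x')}-\ip x{x'}}
 \leq\tfrac32\eps\left(\norm x^2+\norm{x'}^2+\norm{x-x'}^2\right)
 \leq\tfrac92\eps\left(\norm x^2+\norm{x'}^2\right).
\]
Take $w$ to be the orthogonal projection of $f(y)$ onto $\R^r$.
\end{proof}

For example, if $r<d$ and $f$ accepts a unit vector $y\in\ker V$, then $1=\ip y{y-V^\T w}\leq9\eps\sqrt d$. This is the bound quoted after Theorem~\ref{thm:simplex}.

\begin{corollary}\label{cor:lower}
Suppose that $\Delta_d$ has an $\eps$-extendable random map into $\R^r$, where $1\leq r<d$, and let $k=d-r$. Then
\[
 \eps\gtrsim\frac{\sqrt{k\log(2k)}}d .
\]
If moreover $2r\leq d$, then $\eps\gtrsim\sqrt{\log(2r)/r}$.
\end{corollary}

\begin{proof}
We may assume that $\eps\leq1$. Suppose first that $k\geq k_0$, and let $y$ be as in Theorem~\ref{thm:random}. By Fubini's theorem, some outcome of the random map $\eps$-accepts $y$ with probability at least $2/3>k^{-1/5}$. Hence $\eps>\sqrt{k\log k}/(1400d)$.

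For bounded $k$, note that $A$ has the eigenvalue $-1$ with multiplicity at least $k$. Lemma~\ref{lem:polar} gives
\begin{equation}\label{eq:frobenius}
 k\leq\|A\|_F^2\leq(9\eps d)^2,
\end{equation}
which suffices. The last assertion follows by restricting the random map to $\Delta_{2r}$.
\end{proof}

We also recall the usual Gaussian estimate. If $G$ is an $r\times d$ matrix with independent $N(0,1/r)$ entries, $u$ is a unit vector and $0<t<1$, then
\[
 \Prob\{\abs{\norm{Gu}^2-1}>t\}\leq2e^{-rt^2/8}.
\]
By a union bound, with probability at least $2/3$ the distortion of $G$ on any fixed set of $n$ points is at most
\begin{equation}\label{eq:gaussian}
 1+2\sqrt{8\log(3n^2)/r},\qquad\text{provided that }r\geq32\log(3n^2).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main} given Theorem~\ref{thm:random}]
An online algorithm yields an $\eps$-extendable map for every set $X$ of at most $n-1$ points: present $X$ first, with repetitions if necessary. It therefore suffices to prove the upper bound for online algorithms and the lower bound for $r_*$.

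The identity map uses $d$ dimensions. Translating the first point to the origin and running the Gram--Schmidt process gives an online isometry into $\R^{n-1}$. A Gaussian matrix uses $O(\eps^{-2}\log n)$ dimensions, by \eqref{eq:gaussian}. This proves the upper bound.

Now let $r=r_*(n,d,\eps)$. If $2r>\min\{d,n-2\}$, then $4r\geq\min\{d,n\}$ and we are done. Otherwise $\Delta_{2r}$ is a subset of $\R^d$ with at most $n-1$ points, and Corollary~\ref{cor:lower} gives
\[
 \eps^2r\gtrsim\log(2r).
\]
Every $n$-point subset of $\R^d$ embeds into $\R^r$ with distortion at most $1+\eps$. By \eqref{eq:offline}, either $r\gtrsim\min\{d,n\}$, and we are done, or $\eps^2r\gtrsim\log(2+\eps^2n)$. In the latter case we add the two estimates and use $\eps^2r\gtrsim1$ to obtain
\[
 \eps^2r\gtrsim\log(4r+2\eps^2rn)\gtrsim\log n. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:simplex} given Theorem~\ref{thm:random}]
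By taking $C_0$ large, we may assume that $d$ exceeds any given constant.

\medskip
\paragraph{\bf The lower bound.}
Suppose that $\Delta_d$ has an $\eps$-extendable random map into $\R^r$. For $r\geq d/2$, use the first part of Corollary~\ref{cor:lower}. For $r<d/2$, the required bound is $\eps\gtrsim\sqrt{\log d/r}$, and the second part of the corollary gives it when $r\geq\sqrt d$. It is also immediate when $\eps>1/45$.

Assume then that $r<\sqrt d$ and $\eps\leq1/45$, and put
\[
 t=\min\{\lfloor(45\eps)^{-2}\rfloor,r\}\geq1.
\]
For each $t$-element set $I\subseteq\{1,\dots,d\}$, let $y_I=t^{-1/2}\sum_{i\in I}e_i$. Fix an outcome $f$ of the random map. If $f$ accepts $y_I$, then Lemma~\ref{lem:polar} gives a point $x_I$ in the range of $V^\T$ with
\[
 \|x_I-y_I\|_\infty\leq9\eps\leq\tfrac15t^{-1/2}.
\]
These points have $\ell_\infty$ norm at most $\frac65t^{-1/2}$ and mutual $\ell_\infty$ distances at least $\frac35t^{-1/2}$. They lie in a subspace of dimension at most $r$, so by comparing volumes there are at most $5^r$ of them. Averaging over $f$ gives
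\[
 d^{t/2}\leq\binom dt\leq\tfrac32\cdot5^r\leq10^r .
\]
Since $d>100$, this forces $t<r$. Hence $t\geq(45\eps)^{-2}/2$, and $\eps^{-2}\log d\lesssim r$ as required.

\medskip
\paragraph{\bf The upper bound.}
For $k>d/8$, apply \eqref{eq:gaussian} with $n=d+2$. Suppose that $k\leq d/8$. Let $K$ be the power of two with $2k\leq K<4k$, and let $H$ be the $K\times K$ Sylvester--Hadamard matrix divided by $\sqrt K$. It is symmetric and orthogonal with trace zero, so half of its eigenvalues equal $-1$ and the rest equal $1$.

Choose disjoint sets $I_1,\dots,I_K\subseteq\{1,\dots,d\}$ of size $m=\lfloor d/K\rfloor\geq d/(2K)$. With independent uniform signs $\sigma_i$, define $T:\R^d\to\R^K$ and $M$ by
\[
 (Tx)(a)=m^{-1/2}\sum_{i\in I_a}\sigma_ix(i),
 \qquad M=T^\T HT .
\]
Since $TT^\T=I$, the matrix $I+M$ is positive semidefinite of rank $d-K/2\leq r$. Thus $I+M=L^\T L$ for some $L:\R^d\to\R^r$. Moreover, $M_{ij}=\sigma_i\sigma_jM^0_{ij}$ for a deterministic symmetric matrix $M^0$, which has at most $K$ distinct nonzero rows and satisfies
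\[
 \abs{M^0_{ij}}\leq\frac1{m\sqrt K}\leq\eta:=\frac{4\sqrt k}d .
\]
If $x,x'\in\Delta_d$, then $\|x-x'\|_1\leq\sqrt2\norm{x-x'}$, and so
\begin{equation}\label{eq:simplex-alone}
 \abs{(x-x')^\T M(x-x')}\leq2\eta\norm{x-x'}^2.
\end{equation}

Fix a late point $y$, let $x_*$ be a nearest point of $\Delta_d$, and put $u=y-x_*$. The diagonal part of $u^\T Mu$ has absolute value at most $\eta\norm u^2$. The off-diagonal part has mean zero and variance at most $2\eta^2\norm u^4$. We apply Chebyshev's inequality to it, and Hoeffding's inequality to each distinct row of $M^0$. With probability at least $3/4$,
\[
 \abs{u^\T Mu}\leq5\eta\norm u^2,
 \qquad
 \|Mu\|_\infty\leq\eta\sqrt{2\log(16K)}\,\norm u .
\]
For $x\in\Delta_d$ we have $\norm u\leq\norm{y-x}$ and $\norm{x_*-x}\leq2\norm{y-x}$. Writing $y-x=u+(x_*-x)$, we conclude that
\begin{align*}
 \abs{(y-x)^\T M(y-x)}
 &\leq\abs{u^\T Mu}+2\|Mu\|_\infty\|x_*-x\|_1+\eta\|x_*-x\|_1^2\\
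 &\lesssim\eta\sqrt{\log(2k)}\,\norm{y-x}^2 .
\end{align*}
As $d$ is large, this relative error is below $1/2$. Hence $L$ has distortion $1+O(\sqrt{k\log(2k)}/d)$ on $\Delta_d\cup\{y\}$.
\end{proof}

The estimates \eqref{eq:frobenius} and \eqref{eq:simplex-alone} involve no late point. They give the order $\sqrt k/d$ stated in the introduction for the simplex alone.

\section{Proof of the random late point theorem}

The following proposition supplies the test vector described in the overview. We prove it in Section~\ref{sec:test}.

\begin{proposition}\label{prop:test}
Let $d>k\geq k_0$, where $k_0$ is a sufficiently large universal constant. Let $s$, $\xi_1,\dots,\xi_s$ and $y$ be as in Theorem~\ref{thm:random}, and put
\[
 \delta=\frac{\sqrt{k\log k}}{100\,d}.
\]
Let $V$ be a matrix with $d$ columns and $\dim\ker V\geq k$, and suppose that all entries of $A=V^\T V-I$ have absolute value at most $\delta$. Then there is a vector $\phi=\phi(\xi_1,\dots,\xi_s)\in\R^d$ such that, with probability at least $1-\frac12k^{-1/5}$,
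\begin{equation}\label{eq:test}
 \|\phi\|_1\leq2,
 \qquad
 \ip\phi{Ay}\geq6\delta,
 \qquad
 \norm{V\phi}^2\leq\frac\delta{5\sqrt s}.
\end{equation}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:random} given Proposition~\ref{prop:test}]
Note that $\delta=14\eps$. We may assume that $f$ accepts some point. After normalization, Lemma~\ref{lem:polar} then shows that $V$ satisfies the hypotheses of the proposition.

For any symmetric matrix $M$,
\[
 y^\T My=\frac1s\sum_t\xi_t^\T M\xi_t+\frac2s\sum_{t<t'}\xi_t^\T M\xi_{t'} .
\]
The terms of the second sum are centered and pairwise uncorrelated, and each has variance $\|M\|_F^2/d^2$. The second part therefore has variance at most $2\|M\|_F^2/d^2$. The first part equals $1$ when $M=I$, and is at most $\delta$ when $M=A$. By Chebyshev's inequality,
\begin{equation}\label{eq:typical}
 \norm y^2\leq2,\qquad y^\T Ay\leq2\delta\sqrt s
\end{equation}
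with probability at least $1-2/d-2/s$. For large $k_0$, both \eqref{eq:test} and \eqref{eq:typical} hold with probability at least $1-k^{-1/5}$. We claim that $f$ does not accept $y$ on this event.

If it did, Lemma~\ref{lem:polar} would give $w$ with
\[
 \|V^\T w-y\|_\infty\leq\delta,\qquad\norm w^2\leq\norm y^2+\delta .
\]
Put $z=w-Vy$. Since $\|y\|_1\leq\sqrt s$,
\[
 \norm z^2
 =\norm w^2-2\ip{V^\T w}y+\norm y^2+y^\T Ay
 \leq\delta+2\delta\|y\|_1+y^\T Ay
 \leq5\delta\sqrt s .
\]
On the other hand, $Ay=(V^\T w-y)-V^\T z$. Pairing with $\phi$ gives
\[
 6\delta\leq\ip\phi{Ay}\leq\delta\|\phi\|_1+\norm{V\phi}\norm z\leq3\delta,
\]
a contradiction.
\end{proof}

\section{Construction of the test vector}\label{sec:test}

It remains to prove Proposition~\ref{prop:test}.

\begin{proof}[Proof of Proposition~\ref{prop:test}]
Set
\[
 \kappa=\frac kd,\qquad
 \theta=\sqrt{\frac{\log k}{40}},\qquad
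 \Lambda=e^{\theta^2}=k^{1/40},\qquad
 \tau=\frac{\sqrt s}{\theta\sqrt d}.
\]
Let $v_j$ and $A_j$ be the columns of $V$ and $A$. We will use $1/d\lesssim\delta/s$, which holds because $s\asymp\sqrt k$.

\medskip
\paragraph{\bf Directions in the kernel.}
Let $P$ be the orthogonal projection onto a $k$-dimensional subspace of $\ker V$, with columns $P_j$. Then $AP=-P$ and $\norm{P_j}^2=P_{jj}$, so
\[
 P_{jj}=-\ip{A_j}{P_j}\leq\delta\sqrt d\sqrt{P_{jj}}.
\]
Consequently,
\begin{equation}\label{eq:leverage}
 P_{jj}\leq\delta^2d\leq\kappa\log k .
\end{equation}
Define
\[
 p_j=\sqrt{P_{jj}+\kappa},\qquad
 Z=\sum_{j=1}^dp_j,\qquad
 \pi_j=\frac{p_j}Z,\qquad
 q_j=-\frac{P_j}{p_j}.
\]
Since $\sum_jP_{jj}=k$, we have $\sqrt{kd}\leq Z\leq\sqrt{2kd}$. The $\pi_j$ are probabilities, $\pi_j\lessapprox1/d$ by \eqref{eq:leverage}, and $\norm{q_j}\leq1$. These choices give
\begin{align}
 \sum_j\pi_jv_jq_j^\T&=-Z^{-1}VP=0,\label{eq:q1}\\
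 \sum_j\pi_j\ip{A_j}{q_j}&=k/Z\geq\sqrt{\kappa/2},\label{eq:q2}\\
 \sum_j\pi_jq_jq_j^\T&=Z^{-1}\sum_jp_j^{-1}P_jP_j^\T\preceq\frac P{Z\sqrt\kappa}\preceq\frac Pk.\label{eq:q3}
\end{align}

\medskip
\paragraph{\bf Truncation.}
Write $q_j=b_j+c_j$, where $b_j$ keeps the coordinates of absolute value at most $\tau$ and $c_j$ keeps the others. Both vectors have Euclidean norm at most $1$, and $\abs{c_j(i)}\leq q_j(i)^2/\tau$. By \eqref{eq:leverage} and \eqref{eq:q3},
\begin{equation}\label{eq:heavy}
 \|c_j\|_1\leq\frac1\tau,
 \qquad
 \gamma_i:=\sum_j\pi_j\abs{c_j(i)}\leq\frac{P_{ii}}{\tau k}\leq\frac{\log k}{\tau d}.
\end{equation}
We use these bounds to transfer each of \eqref{eq:q1}--\eqref{eq:q3} to the $b_j$.

First, \eqref{eq:q1} gives $\sum_j\pi_jv_jb_j^\T=-\sum_j\pi_jv_jc_j^\T$. Up to sign, the $i$th column of this matrix is $Vx$, where $x(j)=\pi_jc_j(i)$. Since $\norm{Vx}^2\leq\norm x^2+\delta\|x\|_1^2$ and $\tau^2d=s/\theta^2$,
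\begin{equation}\label{eq:b1}
 \Bigl\|\sum_j\pi_jv_jb_j^\T\Bigr\|_F^2
 \leq\sum_j\pi_j^2+\delta\sum_i\gamma_i^2
 \lessapprox\frac1d+\frac\delta{\tau^2d}
 \lessapprox\frac\delta s .
\end{equation}

Next, $\abs{\ip{A_j}{c_j}}\leq\delta/\tau\lessapprox\sqrt{\kappa/s}$. For large $k_0$, \eqref{eq:q2} therefore gives $\sum_j\pi_j\ip{A_j}{b_j}\geq\sqrt\kappa/2$. Put $u_j=A_j/(\delta\sqrt d)$, so that $\|u_j\|_\infty\leq d^{-1/2}$ and $\norm{u_j}\leq1$. Then
\begin{equation}\label{eq:b2}
 \theta\sum_j\pi_j\ip{u_j}{b_j}\geq\frac{\theta\sqrt\kappa}{2\delta\sqrt d}=\frac{50}{\sqrt{40}}>7 .
\end{equation}

Finally, for $x\in\R^d$, the Cauchy--Schwarz inequality and \eqref{eq:heavy} give
\[
 \sum_j\pi_j\ip{c_j}x^2
 \leq\sum_j\pi_j\|c_j\|_1\sum_i\abs{c_j(i)}x(i)^2
 \leq\frac{\log k}{\tau^2d}\norm x^2 .
\]
Combining this with \eqref{eq:q3} and $s\leq k$, we obtain
\begin{equation}\label{eq:b3}
 \sum_j\pi_j\ip{b_j}x^2\lessapprox\frac{\norm x^2}s .
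\end{equation}

\medskip
\paragraph{\bf The Riesz products.}
Choose an index $j$ with law $\pi$ and an independent uniform sign $\sigma$, and write
\[
 b=\sigma b_j,\qquad u=\sigma u_j,\qquad v=\sigma v_j .
\]
Primes will denote an independent copy. We use $\Av$ for averages over these indices and signs, and reserve $\E$, $\Var$ and $\Prob$ for the randomness of the $\xi_t$. Put $\beta=\ip b{b'}\in[-1,1]$. By sign symmetry and \eqref{eq:b3},
\begin{equation}\label{eq:overlap}
 \Av\beta=0,\qquad\Av\beta^2\lessapprox\frac1s,\qquad\Av\ip{b'}u^2\lessapprox\frac1s .
\end{equation}

For $\xi\in\{\pm e_1,\dots,\pm e_d\}$, define
\[
 h(\xi)=\frac{\ip b\xi}\tau,\qquad g(\xi)=\sqrt d\,\ip u\xi .
\]
These are odd functions of $\xi$ with values in $[-1,1]$. For uniform $\xi$ we have $\E\xi\xi^\T=I/d$, so
\begin{equation}\label{eq:moments}
 \rho:=\E hh'=\frac{\theta^2\beta}s,\qquad
 \E hg'=\frac{\theta\ip b{u'}}{\sqrt s},\qquad
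 \E gg'=\ip u{u'}.
\end{equation}
The same formulas hold with any pattern of primes, and all products of an odd number of these functions have mean zero. Define
\[
 R=\prod_{t=1}^s(1+h(\xi_t))\geq0,
 \qquad
 \phi=\Av[R\,\sigma e_j].
\]
Then $\E R=1$ and $\E RR'=(1+\rho)^s$. With
\[
 N=\Av R,\qquad
 Y=\frac1{\sqrt s}\sum_{t=1}^sg(\xi_t),\qquad
 S=\Av[RY],
\]
we have
\[
 \|\phi\|_1\leq N,\qquad V\phi=\Av[Rv],\qquad\ip\phi{Ay}=\delta S .
\]
For integers $0\leq m\leq s$, the binomial theorem and $\binom mi\leq s^i/i!$ give
\begin{equation}\label{eq:binomial}
 \abs{(1+\rho)^m-1}\leq\Lambda\abs\beta,
 \qquad
 \abs{(1+\rho)^s-1-\theta^2\beta}\leq\Lambda\beta^2 .
\end{equation}

\medskip
\paragraph{\bf The norms of $\phi$ and $V\phi$.}
We have $\E N=1$. By \eqref{eq:overlap} and \eqref{eq:binomial},
\begin{equation}\label{eq:N}
 \Var N=\Av[(1+\rho)^s-1]\leq\Lambda\Av\beta^2\lessapprox\frac\Lambda s .
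\end{equation}
Similarly, $\E\norm{V\phi}^2=\Av[\ip v{v'}(1+\rho)^s]$, and we expand the power using \eqref{eq:binomial}. The constant term contributes $\norm{\Av v}^2=0$. The linear term contributes
\[
 \theta^2\Av[\ip v{v'}\ip b{b'}]=\theta^2\Bigl\|\sum_j\pi_jv_jb_j^\T\Bigr\|_F^2,
\]
which is controlled by \eqref{eq:b1}. For the remainder, use $\abs{\ip v{v'}}\leq\mathbf 1_{\{j=j'\}}+\delta$. Altogether,
\begin{equation}\label{eq:Vphi}
 \E\norm{V\phi}^2
 \lessapprox\frac\delta s+\Lambda\Bigl(\sum_j\pi_j^2+\delta\Av\beta^2\Bigr)
 \lessapprox\frac{\Lambda\delta}s .
\end{equation}

\medskip
\paragraph{\bf The detected error.}
By independence and \eqref{eq:moments},
\[
 \E[RY]=\sqrt s\,\E[(1+h)g]=\theta\ip bu .
\]
Hence $\E S=\theta\Av\ip bu>7$, by \eqref{eq:b2}. For the second moment, expand $YY'$ as a sum over pairs $(t,t')$ and separate the terms with $t=t'$. This gives
\begin{align*}
 \E[RR'YY']
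 ={}&(1+\rho)^{s-1}\,\E[(1+h)(1+h')gg']\\
 &+(s-1)(1+\rho)^{s-2}\,\E[(1+h)(1+h')g]\;\E[(1+h)(1+h')g']\\
 ={}&(1+\rho)^{s-1}\bigl(\ip u{u'}+\E[hh'gg']\bigr)\\
 &+\frac{s-1}s\,\theta^2(1+\rho)^{s-2}\ip{b+b'}u\ip{b+b'}{u'} .
\end{align*}
The average of this expression is $\E S^2$.

By \eqref{eq:binomial}, replacing both powers of $1+\rho$ by $1$ changes the average by at most
\[
 (2+4\theta^2)\Lambda\Av\abs\beta\lessapprox\frac\Lambda{\sqrt s}.
\]
In what remains, $\Av\ip u{u'}=0$ and
\[
 \abs{\E[hh'gg']}\leq(\E h^2)^{1/2}(\E h'^2)^{1/2}\leq\frac{\theta^2}s .
\]
The product $\ip{b+b'}u\ip{b+b'}{u'}$ expands into four terms. One is $\ip bu\ip{b'}{u'}$, whose average is $(\E S)^2/\theta^2$. Each of the other three is bounded in absolute value by $\abs{\ip{b'}u}$ or $\abs{\ip b{u'}}$, and these have average $\lessapprox s^{-1/2}$ by \eqref{eq:overlap}. It follows that
\begin{equation}\label{eq:S}
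 \Var S\lessapprox\frac\Lambda{\sqrt s}.
\end{equation}

\medskip
\paragraph{\bf Conclusion.}
Apply Chebyshev's inequality to \eqref{eq:N} and \eqref{eq:S}, and Markov's inequality to \eqref{eq:Vphi}. We obtain
\[
 \Prob\{N>2\}+\Prob\{S<6\}+\Prob\Bigl\{\norm{V\phi}^2>\frac\delta{5\sqrt s}\Bigr\}
 \lessapprox\frac\Lambda{\sqrt s}\leq k^{-9/40}.
\]
Since $9/40>1/5$, the left side is at most $\frac12k^{-1/5}$ once $k_0$ is large enough. Outside these three events, \eqref{eq:test} holds.
\end{proof}

\end{document}
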